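# A Dichotomy for PAC Learnability under Explanation-Preserving Graph Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In many graph classification problems, the label is unchanged when a small fraction of the edges outside an explanation subgraph are edited. This work determines the subgraph-closed graph families on which this invariance alone makes learning sample-efficient, with no restriction on model capacity. For bounded-degree families there are only two possibilities. Either explanation-assisted data augmentation learns every invariant problem from a number of samples that grows more slowly than every iterated logarithm of the graph size, or every learning rule needs exponentially many samples. The first case occurs exactly when deleting an arbitrarily small fraction of the edges breaks the graphs into pieces of logarithmic size. The characterization extends to unbounded degree, where the lower bound is polynomial. For families closed under disjoint unions, the sample complexity is independent of graph size exactly when the family is hyperfinite, and unbounded but extremely slow growth does occur. The main step is a rigidity theorem: a bounded-degree graph that cannot be broken into logarithmic pieces has exponentially many subgraphs that are pairwise far from isomorphic.

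## 1. Introduction

Molecules, proteins and networks are represented by graphs, and their labels are often attributed to small subgraphs called explanations (Ying et al., 2019; Luo et al., 2020). Zheng et al. (2024) proposed to use explanations when training a graph neural network (GNN). Their method keeps the explanation of each training graph, edits at most a fraction $\gamma$ of the edges, and adds the result to the training set with the original label.

Their sample complexity bound requires much more than invariance under these edits. It assumes that the label is nearly a function of the explanation, and that every graph containing an explanation has that same explanation. The bound involves neither $\gamma$ nor the structure of the graphs. The theory of Shao et al. (2022), on which it builds, likewise treats the inputs as an abstract set. This leaves a basic question open:

*On which graphs does invariance under small explanation-preserving perturbations, by itself, make learning sample-efficient?*

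If inputs were bit strings, invariance under a small fraction of bit flips would leave exponentially many labels free, one for each word of an error-correcting code. Graphs can behave differently because they are classified up to isomorphism. A large planar graph of bounded degree can be cut into small pieces and reassembled into many other graphs at little cost (Newman & Sohler, 2013). We show that, at bounded degree, cutting and reassembling is the only way to avoid an exponential lower bound. Whenever it fails, the family contains a code.

The contributions of this work are:

- To characterize the subgraph-closed families with subpolynomial sample complexity, and to show that at bounded degree the sample complexity is either almost constant or exponential. (Theorem 3.1)
- To prove that every bounded-degree graph which resists being cut into logarithmic pieces has exponentially many subgraphs at linear pairwise edit distance. (Theorem 3.3)
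- To show that, on the favorable side, every classifier that fits the augmented data generalizes. (Theorem 4.1)
- To characterize size-independent sample complexity for families closed under disjoint unions, and to construct a family whose sample complexity is unbounded but grows more slowly than every iterated logarithm. (Theorems 5.1 and 5.2)

## 2. Preliminaries

### 2.1 Graphs and Graph Families

Graphs are finite and simple. Each vertex has a feature from a fixed finite set, isomorphisms preserve features, and isolated vertices are ignored when graphs are compared. We write $\mathcal E(G)$ for the edge set of $G$ and $|G|$ for its size. Logarithms are to base two, and $\log^{(j)}$ is the $j$-fold iterated logarithm.

The *edit distance* $\mathrm{dist}(G,G')$ is the minimum of $|\mathcal E(G)\,\triangle\,\mathcal E(G'')|$ over all $G''$ isomorphic to $G'$, where shared vertices must have the same feature in both graphs. It is a metric on isomorphism classes.

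A *family* $\mathcal C$ is a set of graphs closed under isomorphism and under taking subgraphs. Thus dropping edges never leaves the family. We write $\mathcal C_n$ for its members with between $n$ and $2n$ edges. Perturbations cannot relate graphs of very different sizes, so we study one such range at a time.

### 2.2 Perturbation-Invariant Classification Problems

A *classifier* is any isomorphism-invariant map from graphs to $\{0,1\}$. An *explanation function* $\Psi$ assigns to each graph $G$ a subgraph $\Psi(G)$. The following is Definition 4.1 of Zheng et al. (2024), taken up to isomorphism.

**Definition 2.1 (Explanation-Preserving Perturbation).** For $F\subseteq G$ and $\gamma\in(0,1)$, the set $S^\gamma(G,F)$ consists of the graphs isomorphic to some $G'$ with
$$F\subseteq G',\qquad |\mathcal E(G)\,\triangle\,\mathcal E(G')|\le\gamma|G|.$$

**Definition 2.2 (Invariant Problem).** A $(\gamma,s)$-*invariant problem* on $\mathcal C_n$ consists of a distribution $P$ on $\mathcal C_n\times\{0,1\}$ and an explanation function $\Psi$. We require that there be a classifier $f$ such that, for every $(G,Y)$ in the support of $P$,
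$$|\Psi(G)|\le s\qquad\text{and}\qquad f\equiv Y\ \text{ on }\ S^\gamma(G,\Psi(G)).$$

No hypothesis class is assumed, and the explanation need not determine the label.

**Definition 2.3 (Explanation-Assisted Sample Complexity).** An explanation-assisted learning rule receives independent triples $(G,\Psi(G),Y)$ with $(G,Y)\sim P$ and outputs a classifier. We let $m_{EA}(\epsilon,\delta,\gamma,s;\mathcal C_n)$ be the least sample size at which some rule has error at most $\epsilon$, with probability at least $1-\delta$, on every $(\gamma,s)$-invariant problem on $\mathcal C_n$.

### 2.3 Hyperfinite and Tame Families

A graph $G$ is $(\alpha,K)$-*hyperfinite* if deleting at most $\alpha|G|$ edges can leave only components with at most $K$ vertices.

**Definition 2.4 (Tame Family).** A family $\mathcal C$ is:

- *hyperfinite* (Elek, 2007) if for every $\alpha>0$ there is a $K$ such that all its members are $(\alpha,K)$-hyperfinite;
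- *log-hyperfinite* if for every $\alpha>0$ there is a $C$ such that each nonempty member $G$ is $(\alpha,C\log(2|G|))$-hyperfinite;
- *tame* if there are an integer $h$ and a log-hyperfinite family $\mathcal C'$ such that each member of $\mathcal C$ can be turned into a member of $\mathcal C'$ by removing at most $h$ vertices.

A log-hyperfinite family contains no large stars, so it has bounded degree. For bounded-degree families, tame and log-hyperfinite are equivalent, because $h$ vertices meet only a bounded number of edges.

Bounded-degree planar graphs are hyperfinite (Lipton & Tarjan, 1980), as are bounded-degree graphs excluding any fixed minor (Alon et al., 1990). So are the subgraphs of fixed-radius proximity graphs of uniformly separated points in $\mathbb R^3$, a common model for proteins. For these, one cuts along a coarse, randomly shifted grid.

## 3. PAC Learnability over Graph Families

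Our main result shows that tameness governs the sample complexity.

**Theorem 3.1 (Dichotomy).** Let $\mathcal C$ be a family.

1. If $\mathcal C$ is tame, then for all $\gamma$, $s$ and $j$, and all large $n$,
$$m_{EA}(\epsilon,\delta,\gamma,s;\mathcal C_n)=O\!\left(\frac{\log^{(j)}n+\log(1/\delta)}{\epsilon}\right).$$
The implied constant depends only on $\mathcal C,\gamma,s,j$.
2. If $\mathcal C$ is not tame, there are $\gamma,c>0$ such that, for infinitely many $n$ and every $s$,
$$m_{EA}(\tfrac18,\tfrac18,\gamma,s;\mathcal C_n)\ge n^c.$$
If in addition $\mathcal C$ has bounded degree, or more generally omits some star forest, then $n^c$ can be replaced by $2^{cn}$.

A star forest is a disjoint union of stars. It is *omitted* if no assignment of features places it in $\mathcal C$.

Part 1 follows from Theorem 4.1 below. Part 2 is proved in Appendix A.3 from the next three statements. The first is a standard packing argument, proved in Appendix A.1.

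**Proposition 3.2 (Packing Bound).** If $\mathcal C$ contains $W$ graphs with $n$ edges each and pairwise distance greater than $2\gamma n$, then $m_{EA}(\frac18,\frac18,\gamma,s;\mathcal C_n)>W/2$.

The difficulty is to find such a packing in an arbitrary family. In the family of all subcubic graphs, counting suffices. A general family may offer only the $2^n$ subgraphs of one highly symmetric graph, against $n^{\Theta(n)}$ possible relabelings. The following theorem needs no information about those symmetries.

**Theorem 3.3 (Rigidity of Subgraphs).** For every $\Delta\ge2$ and $\alpha\in(0,1)$ there are $C,c>0$ with the following property. Suppose that $H$ has maximum degree at most $\Delta$ and is not $(\alpha,C\log(2|H|))$-hyperfinite. Then $H$ has at least $2^{c|H|}$ subgraphs that have the same number of edges and pairwise distance greater than $c|H|$.

The proof, in Appendix A.2, finds a skeleton in $H$ with three properties. It has few branch vertices, it stays well connected under edits, and it offers many places to attach an extra edge. A message is written by choosing which edges to attach. Given an edited copy with the vertex names erased, a decoder retraces the skeleton and needs help essentially only at branch vertices. That help is shorter than the message, so few messages can produce nearly isomorphic graphs.

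**Example 3.4 (Star Forests).** Let $t$ be even. For $I\subseteq[t]$ with $|I|=t/2$, let $G_I$ consist of $4^{t-i}$ stars with $4^i$ edges for each $i\in I$. Then $|G_I|=n:=t4^t/2$.

Let $\nu_k(G)$ count the vertices of degree at least $k$. If $i\in I\setminus I'$ and $4^{i-1}<k\le4^i$, then
$$\nu_k(G_I)\ge4^{t-i},\qquad \nu_k(G_{I'})\le4^{t-i}/3.$$
Each $i\in I\triangle I'$ therefore contributes at least $4^t/2$ to $\sum_{k\ge1}|\nu_k(G_I)-\nu_k(G_{I'})|$. One edit changes this sum by at most two. A greedy choice gives $2^{\Omega(t)}$ sets $I$ with pairwise symmetric difference at least $t/4$. We obtain $n^{\Omega(1)}$ star forests at pairwise distance at least $n/8$.

Theorem 3.3 also has a consequence for property testing. Newman & Sohler (2013) proved that every property is testable with a constant number of adjacency-list queries on a hyperfinite family. Beyond log-hyperfinite families, the number of queries can be nearly linear.

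**Corollary 3.5 (Testing).** On every bounded-degree family that is not log-hyperfinite, some graph property requires $\Omega(n/\log n)$ queries to test, for a fixed proximity parameter and infinitely many sizes $n$.

Appendix A.3 contains the proof.

## 4. PAC Learnability by Dataset Augmentation

The upper bound is attained by empirical risk minimization on the augmented data.

**Definition 4.1 (DA-ERM).** A DA-ERM rule outputs any classifier that equals $Y_i$ on $S^\gamma(G_i,\Psi(G_i))$ for every training example $(G_i,\Psi(G_i),Y_i)$.

Such a classifier exists by Definition 2.2. It may come from any model class that can fit the augmented data, however large. The rule of Zheng et al. (2024) also overrides the prediction on every graph containing a training explanation. We omit that step, since explanations need not determine labels here.

**Theorem 4.1 (Sample Complexity of Augmentation).** Let $\mathcal C$ be tame, and fix $\gamma,s,j$. For all large $n$ there is an $A_n=O(\log^{(j)}n)$ such that the following hold.

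1. On every $(\gamma,s)$-invariant problem on $\mathcal C_n$, every DA-ERM rule has error at most $\epsilon$, with probability at least $1-\delta$, given $(A_n+\ln(1/\delta))/\epsilon$ or more samples.
2. If the data distribution is within total variation distance $\zeta$ of such a problem, then error $\zeta+\epsilon$ is achievable with probability at least $1-\delta$ from $O((A_n+\log(1/\delta))/\epsilon^2)$ samples. This rule does not need to observe the explanations.

If $\mathcal C$ is hyperfinite, one can take $A_n=O(1)$.

The proof is in Appendix A.4. It uses the histogram of pieces from Newman & Sohler (2013), together with an alignment step that keeps the explanation intact. The augmented graphs are not required to be in-distribution.

**Example 4.2 (Subcubic Forests).** Take the uniform distribution on the $2^{\Theta(n)}$ subcubic trees with $n$ edges, all labeled one. Without augmentation, an ERM may predict zero outside the training set, and it then needs $2^{\Omega(n)}$ samples. With augmentation, every ERM succeeds with a sample size independent of $n$.

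The worst-case dependence on $\gamma$ is nevertheless doubly exponential. Take an even number $t=2^{\Omega(k)}$ of nonisomorphic subcubic trees with $k$ edges. Form $2^{\Omega(t)}$ forests, each using half of the trees, so that any two differ in at least $t/4$ trees. Each forest has $n=kt/2$ edges. One edit changes the multiset of components in at most three elements, so the pairwise distances are at least $n/(6k)$. Proposition 3.2 with $k=\lfloor1/(13\gamma)\rfloor$ gives a lower bound of $2^{2^{\Omega(1/\gamma)}}$.

## 5. Size-Independent Sample Complexity

We next ask when the iterated logarithm can be replaced by a constant.

**Theorem 5.1 (Bounded Sample Complexity).** Let $\mathcal C$ be a family closed under disjoint unions. Then $\sup_n m_{EA}(\epsilon,\delta,\gamma,s;\mathcal C_n)$ is finite for all $\epsilon,\delta,\gamma,s$ if and only if $\mathcal C$ is hyperfinite.

One might expect every bounded-degree family to have either bounded or exponential sample complexity. This is false, so log-hyperfiniteness cannot be replaced by hyperfiniteness in the dichotomy.

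**Theorem 5.2 (An Intermediate Family).** There is a family of maximum degree three, closed under disjoint unions, that is log-hyperfinite but not hyperfinite. For some fixed parameters, its sample complexity is unbounded in $n$ and is $O(\log^{(j)}n)$ for every $j$.

The construction adds edges in many sparse rounds. The cycles created in each round are exponentially longer than the size of the graph built so far. Appendices A.5 and A.6 contain the two proofs.

## 6. Additional Related Work

**Learning with invariances.** Shao et al. (2022) characterize learning under transformation invariances by variants of the VC dimension, and Zheng et al. (2024) adapt this approach to explanations. Covering arguments for robust generalization appear in Xu & Mannor (2012). Levie (2023) and Vasileiou et al. (2025) apply coverings to message-passing networks, using pseudometrics suited to those architectures. Our lower bounds apply to all learning rules.

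**Hyperfiniteness.** The closest positive result is that of Newman & Sohler (2013); see also Elek (2019). In the converse direction, Fichtenberger et al. (2019) show that every infinite testable property of bounded-degree graphs contains an infinite hyperfinite subproperty. Their conclusion concerns a given property and gives no packing inside a given family. Moshkovitz & Shapira (2018) construct non-hyperfinite graphs whose subgraphs all expand poorly, which is similar in spirit to Theorem 5.2.

**Robust asymmetry.** O'Donnell et al. (2014) prove that random graphs have no nontrivial approximate symmetries. Goldreich & Wigderson (2021) construct such graphs explicitly and use them to encode strings as graphs. In Theorem 3.3 the host graph is given and may be highly symmetric. Step 2 of its proof is a form of the sprinkling argument of Ajtai et al. (1982).

## 7. Conclusion

Invariance under small explanation-preserving perturbations gives almost size-independent sample complexity exactly on tame families, and there data augmentation attains it. On every other bounded-degree family, some invariant problems require exponentially many samples. Efficient learning on those families needs a further assumption, such as limited model capacity or explanations that determine the label.

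Two questions remain open. For families containing all star forests, we give a polynomial lower bound but do not classify the possible rates. We also do not know whether Theorem 5.1 holds for bounded-degree families that are not closed under disjoint unions.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. Largest random component of a $k$-cube. *Combinatorica*, 1982.

Alon, N., Seymour, P., and Thomas, R. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

Elek, G. The combinatorial cost. *L'Enseignement Mathématique*, 2007.

Elek, G. Learning very large graphs with unknown vertex distributions. arXiv:1908.10170, 2019.

Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

Fichtenberger, H., Peng, P., and Sohler, C. Every testable (infinite) property of bounded-degree graphs contains an infinite hyperfinite subproperty. *SODA*, 2019.

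Goldreich, O. and Wigderson, A. Robustly self-ordered graphs: Constructions and applications to property testing. *CCC*, 2021.

Levie, R. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

Lipton, R. and Tarjan, R. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.

Luo, D., et al. Parameterized explainer for graph neural network. *NeurIPS*, 2020.

Moshkovitz, G. and Shapira, A. Decomposing a graph into expanding subgraphs. *Random Structures & Algorithms*, 2018.

Newman, I. and Sohler, C. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*, 2013.

O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.

Shao, H., Montasser, O., and Blum, A. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

Vasileiou, A., Finkelshtein, B., Geerts, F., Levie, R., and Morris, C. Covered forest: Fine-grained generalization analysis of graph neural networks. *ICML*, 2025.

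Xu, H. and Mannor, S. Robustness and generalization. *Machine Learning*, 2012.

Ying, R., et al. GNNExplainer: Generating explanations for graph neural networks. *NeurIPS*, 2019.

Zheng, X., Shirani, F., Wang, T., Gao, S., Dong, W., Cheng, W., and Luo, D. PAC learnability under explanation-preserving graph perturbations. arXiv:2402.05039, 2024.

## A. Proofs

### A.1 Proof of Proposition 3.2

Fix any explanation function with at most $s$ edges per graph. By the triangle inequality, the perturbation sets of the $W$ graphs are disjoint. Hence every labeling of these graphs, with the uniform distribution on them, is a $(\gamma,s)$-invariant problem.

Choose the labels independently and uniformly. After at most $W/2$ samples, at least half of the labels are independent of everything the learner has seen. Its expected error is therefore at least $1/4$. A successful rule would have expected error at most $\frac18+\frac78\cdot\frac18<\frac14$. ∎

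### A.2 Proof of Theorem 3.3

Put $K=C\log(2|H|)$. All other constants below depend only on $\Delta$ and $\alpha$. The constant $C$ is chosen last and is sufficiently large. Sets of edges are identified with the subgraphs they form.

**Step 0: Passing to a subgraph in which small sets expand.**

Let $\beta=\alpha/4$. As long as possible, remove a nonempty set $S$ of at most $K$ vertices that has fewer than $\beta|S|$ edges to the rest of the current graph. Let $H'$ be what remains.

The removed sets have at most $\beta\cdot2|H|=\alpha|H|/2$ boundary edges in total. If $|H'|\le\alpha|H|/2$, then deleting these edges and those of $H'$ would show that $H$ is $(\alpha,K)$-hyperfinite. So $|H'|>\alpha|H|/2$. Let $N$ be the number of vertices of $H'$. Then
$$\alpha|H|/\Delta\le N\le2|H|,$$
and
$$\text{every set } S \text{ of at most } K \text{ vertices has at least } \beta|S| \text{ boundary edges in } H'. \tag{1}$$
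In particular $N>K\ge C\log N$, so both $N$ and $K$ are large when $C$ is.

From now on we work in $H'$. For $0<x\le1$, the number of sets of at most $xN$ edges is at most
$$B(x):=(e\Delta/x)^{xN}.$$
The quantity $\frac1N\log B(x)$ does not depend on $N$ and tends to zero with $x$.

**Step 1: Finding many disjoint combs.**

Set $L=8+32\Delta^{12\Delta}$. A *comb* is a path, called its *spine*, together with $L$ edges, called its *teeth*, that join distinct spine vertices to vertices outside the spine.

Choose $r$ with $(1+\beta/\Delta)^r>(r+1)\Delta^L$, and assume $K\ge\Delta^{r+1}$. By (1), every ball of radius $r$ has at least $(1+\beta/\Delta)^r$ vertices. Consider a breadth-first tree of such a ball. If every root-to-leaf path had fewer than $L$ vertices with two or more children, the tree would have at most $\Delta^L$ leaves. It would then have at most $(r+1)\Delta^L$ vertices, a contradiction. So every ball of radius $r$ contains a comb.

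Take a maximal set of centers at pairwise distance greater than $2r$. Their balls give $v$ vertex-disjoint combs, where
$$v\ge\rho N,\qquad \rho:=\Delta^{-(2r+1)}.$$
Extend the union of the spines to a forest $T$ that spans each component of $H'$ by a tree.

**Step 2: Making the forest robust with few extra edges.**

Choose $\eta\in(0,1)$ with $B(\eta)\le2^{\rho N}$. Put $p=\rho/\Delta$ and $\mu=p\beta\eta/2$. Then choose
$$0<\lambda\le\min\{\eta,\ \rho/2,\ \mu/2\}\qquad\text{with}\qquad B(\lambda)^2\le e^{\mu N/16}.$$

We claim that there is a set $X$ of at most $v$ edges with the following property, where components are taken on the whole vertex set of $H'$:

> (R) For every set $D$ of at most $\lambda N$ edges, at most $\eta N$ vertices lie in components of $(T\cup X)\setminus D$ that have at most $K$ vertices.

Call a partition of the vertices *dangerous* if both of the following hold:

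- it is the component partition of $(T\setminus D)\cup X_0$ for some edge sets $D,X_0$ of size at most $\lambda N$;
- more than $\eta N$ vertices lie in parts of size at most $K$.

There are at most $B(\lambda)^2$ dangerous partitions. By (1), each is crossed by at least $\beta\eta N/2$ edges of $H'$.

Include each edge of $H'$ in $X$ independently with probability $p$. By the Chernoff bound, a given dangerous partition is crossed by at most $\mu N/2$ edges of $X$ with probability at most $e^{-\mu N/8}$. The probability that this happens for some dangerous partition is at most $e^{-\mu N/16}<1/2$. Also $\mathbb E|X|\le\rho N/2$, so $|X|\le v$ with probability at least $1/2$. We may thus fix $X$ with $|X|\le v$ that crosses every dangerous partition more than $\lambda N$ times.

Suppose that some $D$ violates (R). The forest $T\setminus D$ has at most $|D|$ more components than $H'$. So the components of $(T\cup X)\setminus D$ are those of $(T\setminus D)\cup X_0$ for some $X_0\subseteq X\setminus D$ with $|X_0|\le|D|$. Their partition is dangerous. But every edge of $X$ that crosses it lies in $D$, a contradiction. This proves (R).

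**Step 3: Pruning to a skeleton.**

Call the ends of the spines and the ends of the edges of $X$ *terminals*. There are at most $4v$ of them. Repeatedly delete from $T$ any nonterminal vertex of degree at most one. Let $T_0$ be the result, and let
$$R=T_0\cup X.$$
The skeleton $R$ contains all the spines. Only pendant parts of $T\cup X$ were removed, so
$$\text{every path in } T\cup X \text{ between two vertices of } R \text{ lies in } R. \tag{2}$$

Call a vertex of $R$ a *junction* if it is a terminal or has degree at least three in $T_0$. All leaves of $T_0$ are terminals, and a forest has no more vertices of degree at least three than leaves. Hence there are at most $8v$ junctions. Every other vertex of $R$ has degree exactly two in $R$.

If a tooth belongs to $R$, then its end on the spine is a junction. Distinct teeth have distinct spine ends. So the set $M$ of teeth outside $R$ satisfies $|M|\ge(L-8)v$. For each $v$-element set $\omega\subseteq M$, define
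$$G_\omega=R\cup\omega.$$
These graphs have the same number of edges, and the number of choices of $\omega$ is
$$\binom{|M|}{v}\ge(L-8)^v=\left(32\Delta^{12\Delta}\right)^v. \tag{3}$$

**Step 4: Few choices give nearby graphs.**

Fix $Q=G_{\omega_0}$. We show that
$$\bigl|\{\omega:\ \mathrm{dist}(Q,G_\omega)\le\lambda N\}\bigr|\le\left(16\Delta^{12\Delta}\right)^v. \tag{4}$$

Consider such an $\omega$. There are a subgraph $J\subseteq Q$, an edge set $D\subseteq G_\omega$, and an isomorphism
$$\phi:J\to G_\omega\setminus D,\qquad\text{with}\quad |Q\setminus J|\le\lambda N,\quad |D|\le\lambda N.$$

Call a vertex of $R$ *good* if its component in $(T\cup X)\setminus D$ has more than $K$ vertices. Let $J^*$ be the union of the components of $J$ whose image contains a good vertex. By (2), good vertices in the same component of $(T\cup X)\setminus D$ are connected in $R\setminus D$. Therefore $J^*$ has at most $N/K$ components. Choose a root in each.

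We describe $\omega$ to a decoder that knows $H'$, $R$, $M$ and $Q$. The description has five parts.

**(a)** The edge set $Q\setminus J$. There are at most $B(\lambda)\le2^v$ possibilities.

**(b)** The edge set $D$. There are again at most $2^v$ possibilities.

**(c)** The pair $(x,\phi(x))$ for each root $x$. For $C\ge3/\rho$ there are at most $v$ roots, and the number of possibilities is at most
$$(N^2+1)^{N/K}\le2^{3N/C}\le2^v.$$

**(d)** Advice for recovering $\phi$ on $J^*$. The decoder explores $J$ by breadth-first search from the roots, in a fixed order. When it processes a vertex $x$, it already knows $\phi(x)$. If $x$ is not a root, it also knows the image of the parent of $x$.

Call $x$ *ordinary* if all of the following hold:

- $x$ is not a root;
- $x$ has degree two in $J$;
- $\phi(x)$ has degree two in $R$;
- no edge of $D$ meets $\phi(x)$.

The decoder can check these conditions itself. If $x$ is ordinary, then the only edges of $G_\omega$ at $\phi(x)$ are its two edges in $R$. One leads to the image of the parent, so the image of the other neighbor of $x$ is forced.

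If $x$ is not ordinary, the decoder reads the next advice symbol. It specifies the images of the neighbors of $x$ among the neighbors of $\phi(x)$ in $H'$, for which an alphabet of size $\Delta^\Delta$ suffices.

A vertex that is not ordinary is a root, or its image is a junction, an end of an edge of $\omega$, or an end of an edge of $D$. There are at most
$$v+8v+2v+2\lambda N\le12v$$
such vertices. After padding the advice to length $12v$, there are at most $\Delta^{12\Delta v}$ possibilities.

**(e)** The edges of $\omega$ outside $\phi(J^*)\cup D$. A tooth in $\omega\setminus D$ whose spine end is good belongs to $\phi(J^*)$. By (R), at most $\eta N$ teeth remain. There are at most $B(\eta)\le2^v$ possibilities.

The decoder recovers $\omega$ as the union of $M\cap(\phi(J^*)\cup D)$ and the set in (e). Multiplying the five bounds proves (4).

By (3) and (4), a greedy selection yields at least $2^v\ge2^{\rho N}$ graphs $G_\omega$ at pairwise distance greater than $\lambda N$. Since $N\ge\alpha|H|/\Delta$ and $\lambda\le\rho$, the theorem holds with $c=\lambda\alpha/\Delta$. ∎

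### A.3 Proofs of Theorem 3.1(2) and Corollary 3.5

If $\mathcal C$ omits no star forest, apply Example 3.4 and Proposition 3.2 with $\gamma=1/17$. Features can only increase the edit distance.

Otherwise there is an $a$ such that no member contains $a$ disjoint stars with $a$ edges each. Put $\Delta=a(a+1)$. Every member has fewer than $a$ vertices of degree greater than $\Delta$, since otherwise the stars could be chosen greedily. Removing these vertices gives a member of
$$\mathcal C'=\{G\in\mathcal C:\ G\text{ has maximum degree at most }\Delta\}.$$

Since $\mathcal C$ is not tame, $\mathcal C'$ is not log-hyperfinite. So there is an $\alpha\in(0,1)$ such that, for every $C'$, some $H\in\mathcal C'$ is not $(\alpha,C'\log(2|H|))$-hyperfinite. Such an $H$ has more than $C'$ vertices. Hence Theorem 3.3 applies to arbitrarily large $H\in\mathcal C'$.

Let $n$ be the common number of edges of the resulting subgraphs. Their distances are at most $2n$, so $c|H|/2<n\le|H|$. We thus have at least $2^{cn}$ members of $\mathcal C$ at pairwise distance greater than $cn$, for infinitely many $n$. Proposition 3.2 with $\gamma=c/2$ proves the exponential bound, after decreasing the constant in the exponent. ∎

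For the corollary, regard the subgraphs from Theorem 3.3 as graphs on the vertex set of $H$, which has size $\Theta(n)$. Each subset of them, closed under isomorphism, defines a property from which the others are $\Omega(n)$ edits away.

The acceptance probability of a $q$-query algorithm is a linear combination of $n^{O(q)}$ fixed functions. Each is the indicator that at most $q$ specified queries receive specified answers. Thresholds of such combinations form a class of VC dimension $n^{O(q)}$. If all the properties above were testable with $q$ queries, this class would shatter $2^{cn}$ graphs. So one of them requires $q=\Omega(n/\log n)$. Taking the union over infinitely many distinct vertex counts gives a single property. ∎

### A.4 Proof of Theorem 4.1

Let $h$ and $\mathcal C'$ witness that $\mathcal C$ is tame. Fix one representative $G$ of each isomorphism class in $\mathcal C_n$. Choose a numbered list of at most $h$ vertices of $G$, called *hubs*, whose removal gives a member of $\mathcal C'$. All other vertices have degree at most a constant $\Delta$.

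**Step 1: Cutting into pieces.**

Apply log-hyperfiniteness to $G$ with its hubs removed, then to each resulting component, and so on. Use $j+3$ rounds, each with parameter $\gamma/(16(j+3))$. This deletes a set $D_G$ of at most $\gamma n/8$ edges and leaves components with at most
$$K=O(\log^{(j+3)}n)$$
vertices. If $\mathcal C$ is hyperfinite, use no hubs and a single cut, so that $K=O(1)$.

A *piece* is either an edge between two hubs, or one of these components together with its edges to the hubs. A component may be a single vertex. The pieces partition the edges of $G\setminus D_G$.

The *type* of a subgraph is its isomorphism class, where hubs must map to hubs with the same number. The number $t$ of possible piece types is $2^{O(K^2)}$. The number $d$ of possible types of subgraphs with at most $s$ edges is a constant.

Let $w_\tau(G)$ be the total number of edges in pieces of type $\tau$. The *signature* of $G$ consists of the list of features of its hubs and the integers
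$$\left\lfloor\frac{4t\,w_\tau(G)}{\gamma n}\right\rfloor\qquad\text{for all piece types }\tau.$$
The number of signatures is $\Sigma=O\bigl((8t/\gamma+1)^t\bigr)$. Put $A_n=\Sigma d$. Then $A_n\le2^{2^{O(K^2)}}$. This is $O(\log^{(j)}n)$, because $K^2=o(\log^{(j+2)}n)$. It is $O(1)$ in the hyperfinite case.

**Step 2: Aligning two graphs.**

Assume $n\ge16s\Delta/\gamma$. Suppose that $G$ and $G'$ have the same signature, and that $F\subseteq G$ and $F'\subseteq G'$ have the same type and at most $s$ edges. We claim that
$$G'\in S^\gamma(G,F). \tag{5}$$

Identify corresponding hubs. For each type, identify as many pieces of $G'$ with pieces of $G$ as possible. The unmatched pieces have
$$\sum_\tau|w_\tau(G)-w_\tau(G')|\le\gamma n/4$$
edges. Including $D_G$ and $D_{G'}$, the two edge sets now differ in at most $\gamma n/2$ edges.

The isomorphism from $F'$ to $F$ extends to a feature-preserving permutation of the vertices that fixes the hubs and moves at most $4s$ vertices. Apply this permutation to $G'$. It changes the edge set in at most $8s\Delta\le\gamma n/2$ edges. The resulting copy contains $F$ and differs from $G$ in at most $\gamma n\le\gamma|G|$ edges. This proves (5).

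**Step 3: Generalization.**

Assign to each example the pair consisting of the signature of $G$ and the type of $\Psi(G)$. There are at most $A_n$ pairs. By (5) and Definition 2.2, DA-ERM is correct on every support example whose pair occurs in the training set.

The probability that $m$ samples miss some set of pairs of total mass greater than $\epsilon$ is at most $2^{A_n}e^{-\epsilon m}$. This proves part 1.

For part 2, associate a classifier $f_\Lambda$ with each set $\Lambda$ of pairs. Set $f_\Lambda(G)=1$ exactly when $G$ has a subgraph whose type, paired with the signature of $G$, belongs to $\Lambda$. This defines a class of at most $2^{A_n}$ classifiers.

Given an invariant problem, let $\Lambda$ contain the pairs of its positive support examples. Then $f_\Lambda$ accepts all of them, and by (5) it accepts no negative support example. Its error is therefore at most $\zeta$ under any distribution within total variation distance $\zeta$. Hoeffding's inequality and a union bound show that ERM over this finite class has the stated guarantee. ∎

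### A.5 Proof of Theorem 5.1

If $\mathcal C$ is hyperfinite, Theorem 4.1 covers all large $n$. The remaining values of $n$ involve only finitely many graphs.

Suppose that $\mathcal C$ is not hyperfinite. Then there are $\alpha>0$ and $H_1,H_2,\ldots\in\mathcal C$ such that $H_l$ is not $(\alpha,|V(H_i)|)$-hyperfinite whenever $i<l$. Given $W$, let $n$ be a common multiple of $|H_1|,\ldots,|H_W|$. Let $G_i\in\mathcal C$ be the disjoint union of $n/|H_i|$ copies of $H_i$.

For $i<l$, a common subgraph of $G_i$ and $G_l$ has components with at most $|V(H_i)|$ vertices. It must omit more than an $\alpha$ fraction of the edges of each copy of $H_l$. Hence $\mathrm{dist}(G_i,G_l)>\alpha n$. Proposition 3.2 with $\gamma=\alpha/2$ gives sample complexity greater than $W/2$, and $W$ is arbitrary. ∎

### A.6 Proof of Theorem 5.2

We use the theorem of Erdős & Sachs (1963): for every $q\ge2$ and every $g$, there is a finite $q$-regular graph of girth at least $g$. All vertices have the same feature.

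**Construction.** For $g\ge3$, fix a cubic graph $B$ of girth at least $g$, with edges $e_1,\ldots,e_k$. We build graphs $G_0,\ldots,G_k$, where $G_i$ has $q_i$ vertices lying over each vertex of $B$. Start with the edgeless graph $G_0$ on $V(B)$, so $q_0=1$.

To build $G_i$, take a $2q_{i-1}$-regular graph $R_i$ of girth at least
$$\ell_i=2^{|V(G_{i-1})|}.$$
Orient it along Euler tours, so that all in-degrees and out-degrees equal $q_{i-1}$. Replace each vertex of $R_i$ by a copy of $G_{i-1}$. If $e_i=uw$, attach the outgoing arcs of that vertex bijectively to the vertices over $u$, and its incoming arcs bijectively to the vertices over $w$. Give these new edges color $i$, and forget their orientation.

The graph $H_g=G_k$ is a covering graph of $B$, in which the edges of color $i$ lie over $e_i$. It has three properties.

1. It is cubic and has girth at least $g$. Any path containing two edges of the same color has at least $g$ edges, because it projects to a non-backtracking walk in $B$ that repeats an edge.
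2. Every connected subgraph using only colors at most $i$ lies in a copy of $G_i$.
3. A cycle whose largest color is $i$ has at least $\ell_i$ edges, because its edges of color $i$ form a nonempty closed trail in $R_i$.

Let $\mathcal C$ consist of all disjoint unions of subgraphs of the graphs $H_g$.

**The family is not hyperfinite.** A subgraph of $H_g$ whose components have fewer than $g$ vertices is a forest. It contains fewer than two thirds of the edges of $H_g$.

**The family is log-hyperfinite.** Fix $\alpha\in(0,1)$. It suffices to treat a connected subgraph $A\subseteq H_g$ with $t\ge1$ edges. We may assume $\lfloor g/3\rfloor\ge2/\alpha$, since the other values of $g$ contribute only finitely many connected graphs.

We first delete at most $\alpha t/2$ edges so that every 2-edge-connected component has at most $b:=\log(2t)$ vertices. If $A$ is a tree, no deletion is needed. Otherwise $t\ge g$. Let $i$ be the largest color that occurs on a cycle of $A$, and delete all edges of color $i$.

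Each deleted edge lies in a connected subgraph of $A$ with $\lfloor g/3\rfloor$ edges. By property 1, the subgraphs chosen for different deleted edges are disjoint. So at most $t/\lfloor g/3\rfloor\le\alpha t/2$ edges are deleted. All remaining cycles use colors below $i$. By properties 2 and 3, each 2-edge-connected component now has at most
$$|V(G_{i-1})|=\log\ell_i\le\log t\le b$$
vertices.

These components are joined by bridges into a forest. Root each tree of that forest and process its bridges from the leaves upward. Delete a bridge whenever the part still attached below it has at least $4/\alpha$ vertices. The detached parts are disjoint, so this deletes at most $\alpha|V(A)|/4\le\alpha t/2$ further edges.

Each final component consists of one 2-edge-connected component and at most $3b$ attached parts, each with fewer than $4/\alpha$ vertices. It therefore has at most $13b/\alpha$ vertices. Thus $A$ is $(\alpha,(13/\alpha)\log(2t))$-hyperfinite.

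The statements about sample complexity follow from Theorems 3.1 and 5.1. ∎
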